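\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}

\begin{document}

\begin{center}
{\Large\bfseries The critical scale in moderate deviations\\[1mm] for general exchangeable random partitions}

\medskip
\textit{Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
A sample is drawn from a population whose type proportions are random. Under the two-parameter Poisson-Dirichlet prior, moderate deviation principles are known for the number of types in the sample, for the number of types with a fixed frequency, and for their posterior counterparts. We ask how much of this follows from the first principle and exchangeability alone. The prior is arbitrary, and we assume only that the number of types, divided by $n^\alpha\beta_n$, obeys the Ewens-Pitman principle, with $\beta_n$ subject to mild monotonicity conditions. Given a fixed initial sample with at least two types, the posterior is forced to obey the same principle if and only if $\beta_n/(\ln n)^{1-\alpha}\to\infty$. At the critical scale $(\ln n)^{1-\alpha}$ we find the largest possible increase of the rate function, explicitly in terms of the observed frequencies. The rate function of the number of types with frequency $l$ is not determined. When both counts satisfy principles with fixed rate functions throughout the range above the critical scale, we identify exactly which rate functions can occur. The Ewens-Pitman one is the largest.

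\vspace{9pt}
\noindent{\it Key words and phrases:} exchangeable random partition; large and moderate deviations; occupancy problem; posterior sample diversity; Tauberian theorem; two-parameter Poisson-Dirichlet distribution
\end{abstract}

\section{Introduction}

Let a population be made of countably many types, with ranked proportions $P_1\geq P_2\geq\cdots\geq0$ summing to one. Draw $n$ individuals independently. The sample diversity $K_n$ counts the types that are observed, and $M_{l,n}$ counts those observed exactly $l$ times. For deterministic proportions this is the infinite occupancy scheme of Karlin \cite{Kar}, surveyed in \cite{GHP}.

When $\bP=(P_1,P_2,\ldots)$ is random, the sample induces an exchangeable random partition, and the law of $\bP$ serves as a prior in Bayesian nonparametrics. Having observed an initial sample of size $n$, one predicts the corresponding counts $K^{(n)}_m$ and $M^{(n)}_{l,m}$ in a further sample of size $m$; see \cite{FLMP}.

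The best understood prior is the two-parameter Poisson-Dirichlet distribution $PD(\alpha,\theta)$ of \cite{PY}, which gives the Ewens-Pitman partitions. We fix $0<\alpha<1$ throughout, and take $\theta>-\alpha$. Under this prior $K_n/n^\alpha$ has a positive random limit, and $M_{l,n}/K_n$ converges almost surely to
\[
c_l=\frac{\alpha\,\Gamma(l-\alpha)}{l!\,\Gamma(1-\alpha)};
\]
see \cite{Pit}. Large deviations were obtained in \cite{FH,FF14,FF15}. The last two papers also show that the initial sample has no effect on them.

Moderate deviations concern the normalizations between $n^\alpha$ and $n$. We call a positive sequence $\beta_n$ a \emph{scale} if $\beta_n\to\infty$ and $\beta_n/n^{1-\alpha}\to0$, both monotonically for large $n$. We write
\[
a_n=n^\alpha\beta_n,\qquad \ga_n=\beta_n^{1/(1-\alpha)}.
\]
A scale is \emph{supercritical}, \emph{critical} or \emph{subcritical} if $(\ln n)/\ga_n$ tends to zero, to a positive constant or to infinity. A sequence $Z_n$ satisfies the moderate deviation principle (MDP) with rate $J$ at a given scale if $Z_n/a_n$ satisfies the large deviation principle (LDP) on $[0,\infty)$ with speed $\ga_n$ and rate function $J$. Set
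\[
I(x)=(1-\alpha)\alpha^{\alpha/(1-\alpha)}x^{1/(1-\alpha)},\qquad x\geq0 .
\]

Favaro, Feng and Gao \cite{FFG} proved three facts under $PD(\alpha,\theta)$ at supercritical scales: $K_n$ satisfies the MDP with rate $I$; $M_{l,n}$ satisfies it with rate $I(\cdot/c_l)$;\footnote{This is the Legendre transform of the limit $(c_l\lambda)^{1/\alpha}$ computed in the proof of Theorem 2.2 of \cite{FFG}. The constant displayed in the statement of that theorem differs from it. Proposition \ref{sub} below confirms the form used here.} and the posterior MDPs are the same as the prior ones. They suggested that prior and posterior might differ at and below the scale $(\ln n)^{1-\alpha}$. Zhou \cite{Zhou} then removed the restriction on the scale, and Peng and Zhou \cite{PZ} found precise asymptotics for $K_n$. So for Ewens-Pitman partitions nothing happens at the critical scale. Deviations in hierarchical models are treated in \cite{FFP,Yao}.

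The proofs of the three facts use exact formulas of the model. We ask whether the second and third follow from the first for an \emph{arbitrary} prior. The closest precedent is due to Schweinsberg \cite{Sch}. He showed, for every exchangeable partition, that if $K_n/n^\alpha$ converges in probability to a positive constant, then $M_{l,n}/K_n\to c_l$ in probability. Like him and the authors of \cite{Kar,GHP}, we work with Poissonized conditional means.

Suppose then that $K_n$ satisfies the MDP with rate $I$. For $M_{l,n}$, a second constant appears:
\begin{equation}\label{Cl}
C_l=\frac{(l-\alpha)^{l-\alpha}e^{-(l-\alpha)}}{l!\,\kappa},\qquad \kappa=\max_{y>0}\frac{1-e^{-y}}{y^\alpha}.
\end{equation}
When both MDPs hold, with fixed rates, at all supercritical scales, the possible rates of $M_{l,n}$ are exactly the functions $I(\cdot/c)$ with $c_l\leq c\leq C_l$. The Ewens-Pitman rate for one frequency forces it for all smaller frequencies, and for no larger one.

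For the posterior, the critical scale of \cite{FFG} turns out to be an exact threshold. Fix an initial sample with frequencies $n_1\geq\cdots\geq n_j$. At supercritical scales the prior and posterior MDPs agree, whatever the prior. If $(\ln m)/\ga_m\to\tau\in(0,\infty)$, the rate can increase by as much as
\[
\tau\sum_{h=2}^j(n_h-\alpha),
\]
and by no more. At subcritical scales, if $j\geq2$, it can become infinite at every $x>0$. All the priors that show sharpness are absolutely continuous with respect to $PD(\alpha,\theta)$, so they share its almost sure limit theorems.

Section 2 deals with $K_n$ and $M_{l,n}$, and Section 3 with the posterior. We follow \cite{DZ} for large deviation theory, and we often use that exponentially equivalent sequences satisfy the same LDP.

\section{Moderate deviations for $K_n$ and $M_{l,n}$ under a general prior}

It is convenient to treat $K_n$ as the case $l=0$. Put $M_{0,n}=K_n$, $c_0=C_0=1$, and
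\[
\pi_0(y)=1-e^{-y},\qquad \pi_l(y)=\frac{y^le^{-y}}{l!}\quad(l\geq1),\qquad \Phi_l(t)=\sum_i\pi_l(tP_i).
\]
For $l\geq1$ let $\Psi_l=\sum_{k\geq l}\Phi_k$, so that $\Psi_l\leq\Psi_1=\Phi_0$. We have $\pi_l\leq\pi_0$ and $\frac12\min(1,y)\leq\pi_0(y)\leq\min(1,y)$. With $\nu(dy)=\alpha y^{-1-\alpha}dy/\Gamma(1-\alpha)$,
\begin{equation}\label{nu}
\int_0^\infty\pi_l(ty)\,\nu(dy)=c_lt^\alpha,\qquad l\geq0.
\end{equation}
At every scale $a_n/\ga_n=(n/\ga_n)^\alpha\to\infty$. To prove an LDP with a nondecreasing rate that vanishes only at zero, it suffices to check the upper bound on half-lines $[x,\infty)$ and the lower bound near each $x>0$.

We first show that, at these speeds, deviations come from the population and not from the sampling.

\begin{lem}\label{equiv}
Fix any prior and any scale. If $K_n/a_n$ or $\Phi_0(n)/a_n$ is exponentially tight at speed $\ga_n$, then $M_{l,n}/a_n$ and $\Phi_l(n)/a_n$ are exponentially equivalent for every $l\geq0$.
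\end{lem}

\begin{proof}
Let $N_l$ be the number of types observed at least $l$ times. Given $\bP$, it is a sum of negatively associated indicators, so the Chernoff bounds apply \cite{DR}. It therefore differs from its conditional mean $\mu$ by more than $u$ with probability at most $2\exp\{-u^2/(2\mu+u)\}$. The total variation distance between the Binomial$(n,p)$ and Poisson$(np)$ laws is at most $p$ \cite{BHJ}, so $|\mu-\Psi_l(n)|\leq\sum_iP_i=1$. Since $K_n=N_1$ and $M_{l,n}=N_l-N_{l+1}$ for $l\geq1$,
\begin{equation}\label{conc}
\PP\big(|M_{l,n}-\Phi_l(n)|>2u+2\,\big|\,\bP\big)\leq4\exp\Big\{-\frac{u^2}{2\Phi_0(n)+2+u}\Big\}.
\end{equation}
In particular, once $\Phi_0(n)$ exceeds an absolute constant,
\begin{equation}\label{half}
\PP\big(K_n\geq\Phi_0(n)/2\,\big|\,\bP\big)\geq1/2 .
\end{equation}
Hence $\Phi_0(n)/a_n$ is exponentially tight under either assumption. By \eqref{conc}, for $\ep,R>0$ there is $\delta>0$ such that for large $n$
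\[
\PP(|M_{l,n}-\Phi_l(n)|>\ep a_n)\leq\PP(\Phi_0(n)>Ra_n)+4e^{-\delta a_n}.
\]
Now use $\ga_n=o(a_n)$ and let $R\to\infty$.
\end{proof}

Our standing hypothesis on $K_n$ holds for many priors. The following consequence of standard facts covers $PD(\alpha,0)$ and the normalized generalized gamma priors of index $\alpha$.

\begin{prop}\label{sub}
Let $\xi_1\geq\xi_2\geq\cdots$ be the points of a Poisson process on $(0,\infty)$ whose intensity satisfies $\lambda(y,\infty)\sim cy^{-\alpha}$ as $y\to0$, for some $c>0$. Let $P_i=\xi_i/\Sigma$, where $\Sigma=\sum_i\xi_i$. Then, at every scale and for every $l\geq0$, $M_{l,n}$ satisfies the MDP with rate $I(\cdot/c_l)$.
\end{prop}

\begin{proof}
After rescaling the points we may take $c=1/\Gamma(1-\alpha)$. For $l\geq1$ put $\Xi_l(u)=\sum_i\sum_{k\geq l}\pi_k(u\xi_i)$ and $\bar c_l=\sum_{k\geq l}c_k$. By dominated convergence, as $u\to\infty$,
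\[
\E\,\Xi_l(u)=\int_0^\infty\lambda(z/u,\infty)\frac{z^{l-1}e^{-z}}{(l-1)!}\,dz\sim\bar c_lu^\alpha .
\]
For $l=1$ this says that $-\ln\E e^{-u\Sigma}\sim u^\alpha$. De Bruijn's Tauberian theorem \cite[Theorem 4.12.9]{BGT} turns this into $-\ln\PP(\Sigma\leq\ep)\sim I(\ep^{-\alpha})$ as $\ep\to0$. So $Z_n=\Sigma^{-\alpha}/\beta_n$ satisfies the LDP with speed $\ga_n$ and rate $I$.

The variable $\Xi_l(u)$ is a Poisson sum with terms in $[0,1]$, and it increases with $u$. Chernoff bounds on a finite grid therefore give, for $\ep,R>0$, some $\delta>0$ and all large $n$,
\[
\PP\Big(\sup_{0\leq x\leq R}\big|\Xi_l((xa_n)^{1/\alpha})/a_n-\bar c_lx\big|>\ep\Big)\leq e^{-\delta a_n}.
\]
As $\Psi_l(n)=\Xi_l((Z_na_n)^{1/\alpha})$, the sequence $\Phi_l(n)/a_n$ is exponentially equivalent to $c_lZ_n$. Apply Lemma \ref{equiv}.
\end{proof}

The MDP for $K_n$ constrains one and the same population at all sample sizes comparable to $n$. The next lemma records what this implies.

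\begin{lem}\label{tools}
Let $K_n$ satisfy the MDP with rate $I$ at some scale, and let $\ep,R>0$.
\begin{itemize}
\item[(i)] Let $l\geq0$ be such that $M_{l,n}$ satisfies the MDP with rate $I(\cdot/c_l)$ at this scale. Then for all $t,x>0$,
\[
\limsup_{n\to\infty}\frac1{\ga_n}\ln\PP\big(\Phi_l(tn)\geq c_lxt^\alpha a_n\big)\leq-I(x).
\]
\item[(ii)] Let $W_n(T)$ be the sum of $\pi_0(nP_i)$ over those $i$ with $nP_i\notin[1/T,T]$. There is $T>1$ such that $\PP(W_n(T)>\ep a_n)\leq e^{-R\ga_n}$ for large $n$.
\item[(iii)] Let $l\geq1$ and $0<g\leq\pi_0$, and suppose that $g(y)/y^l$ is the Laplace transform of a nonnegative function. Put $\bar g=\int g\,d\nu$. There is a finite set $F\subset(0,\infty)$ such that, for large $n$, with probability at least $1-e^{-R\ga_n}$,
\[
\sum_ig(nP_i)\leq(1+\ep)\,\bar g\,\max_{s\in F}\frac{\Phi_l(sn)}{c_ls^\alpha}+\ep a_n .
\]
\end{itemize}
\end{lem}

\begin{proof}
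(i) Put $n'=\lfloor tn\rfloor$ and $\rho_n=\beta_n/\beta_{n'}$. Since $\pi_l(uy)\leq u^{\max(l,1)}\pi_l(y)$ for $u\geq1$, we have $\Phi_l(tn)\leq(1+o(1))\Phi_l(n')$. Also $t^\alpha a_n\sim\rho_na_{n'}$. The monotonicity in the definition of a scale keeps $\rho_n$ in a compact subset of $(0,\infty)$. Along a subsequence with $\rho_n\to\rho$, Lemma \ref{equiv} bounds the probability by $\exp\{-\ga_{n'}(I(\rho x)+o(1))\}$. Finally, $\ga_{n'}I(\rho x)\sim\ga_nI(x)$.

(ii) We have $\pi_0(y)\leq2\pi_0(y/T)$ for $y>T$, and $\pi_0(y)\leq2\pi_0(Ty)/T$ for $y<1/T$. Hence
\[
W_n(T)\leq2\Phi_0(n/T)+2\Phi_0(Tn)/T .
\]
By (i) with $l=0$, it suffices that $I(\ep T^\alpha/4)$ and $I(\ep T^{1-\alpha}/4)$ exceed $R$.

(iii) The assumption on $g$ gives a measure $\sigma$ on $(0,\infty)$ with
\[
g(y)=\bar g\int\frac{\pi_l(sy)}{c_ls^\alpha}\,\sigma(ds).
\]
Integrating against $\nu$ and using \eqref{nu} shows that $\sigma$ is a probability. Take $T$ from (ii). The functions $s\mapsto\pi_l(sy)/s^\alpha$, for $y\in[1/T,T]$, are uniformly bounded and equicontinuous, and $g$ is bounded away from zero on $[1/T,T]$. Approximating $\sigma$ weakly, we find a probability $\sigma'$ with finite support $F$ such that
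\[
g(y)\leq(1+\ep)\,\bar g\int\frac{\pi_l(sy)}{c_ls^\alpha}\,\sigma'(ds),\qquad 1/T\leq y\leq T .
\]
Sum this over the points $y=nP_i$ in the interval. The other points contribute at most $W_n(T)$.
\end{proof}

\begin{thm}\label{bounds}
Let the prior be arbitrary, and let $K_n$ satisfy the MDP with rate $I$ at some scale. Then for every $l\geq1$ and $x>0$,
\[
\limsup_{n\to\infty}\frac1{\ga_n}\ln\PP(M_{l,n}\geq xa_n)\leq-I(x/C_l).
\]
If $\beta_n$ is slowly varying, this upper limit is at least $-I(x/c_l)$.
\end{thm}

\begin{proof}
The function $h(y)=y/(e^y-1)$ is strictly convex and decreases from $1$ to $0$. The maximum in \eqref{Cl} is attained at the point $y_0$ with $h(y_0)=\alpha$. Put $t=y_0/(l-\alpha)$. Then
\[
y\,\frac{d}{dy}\ln\frac{\pi_l(y)}{\pi_0(ty)}=l-y-h(ty).
\]
The right side is strictly concave, equals $l-1\geq0$ at $y=0$, and vanishes at $y=l-\alpha$. So the ratio $\pi_l(y)/\pi_0(ty)$ has its unique maximum at $l-\alpha$. Evaluating it there gives
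\begin{equation}\label{major}
\pi_l(y)\leq C_l\,t^{-\alpha}\pi_0(ty),\qquad y>0 .
\end{equation}
Thus $\Phi_l(n)\leq C_lt^{-\alpha}\Phi_0(tn)$. The first claim follows from Lemmas \ref{equiv} and \ref{tools}(i).

For the second claim fix $z>x/c_l$. The function $g=\pi_0$ is allowed in Lemma \ref{tools}(iii), since $\pi_0(y)/y^l=y^{1-l}\int_0^1e^{-sy}ds$, and it has $\bar g=1$. With $R>I(z)$ we get
\[
\PP(\Phi_0(n)\geq za_n)\leq e^{-R\ga_n}+\sum_{s\in F}\PP\Big(\Phi_l(sn)\geq c_l\,\frac{z-\ep}{1+\ep}\,s^\alpha a_n\Big).
\]
The left side is $\exp\{-\ga_n(I(z)+o(1))\}$. Choose $\ep$ with $c_l(z-\ep)/(1+\ep)>x$. Slow variation gives $s^\alpha a_n\sim a_{\lfloor sn\rfloor}$ and $\ga_n\sim\ga_{\lfloor sn\rfloor}$, while $\Phi_l(sn)\leq(1+o(1))\Phi_l(\lfloor sn\rfloor)$. By Lemma \ref{equiv}, the upper limit in the theorem is at least $-I(z)$. Let $z\downarrow x/c_l$.
\end{proof}

Integrating \eqref{major} against $\nu$ shows that $c_l<C_l$ for $l\geq1$. For $\alpha=1/2$, for example, $(c_1,C_1)\approx(0.5,0.672)$ and $(c_2,C_2)\approx(0.125,0.321)$.

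We will prove sharpness with discrete priors. The next lemma makes them absolutely continuous. Posteriors are defined as in \eqref{lik} below.

\begin{lem}\label{smooth}
Let a prior be carried by countably many populations $\bq$, each with $q_i\sim c(\bq)\,i^{-1/\alpha}$ for some $c(\bq)>0$. There is another prior, absolutely continuous with respect to $PD(\alpha,\theta)$, under which $\Phi_l(n)/a_n$ satisfies the same LDPs, for all $l$ and at all scales. The same holds for the two posteriors given any fixed initial sample.
\end{lem}

\begin{proof}
The laws $PD(\alpha,\theta)$ are mutually absolutely continuous. Under $PD(\alpha,0)$ the $P_i$ are proportional to $\Gamma_i^{-1/\alpha}$, where $\Gamma_i$ are the arrival times of a unit Poisson process \cite{PY}. We claim that
\[
U(\bq,\eta)=\{\bP:|\ln(P_i/q_i)|\leq\eta\text{ for all }i\}
\]
has positive probability for every $\eta>0$. The sequence $g_i=(c(\bq)/q_i)^\alpha$ is nondecreasing, and $g_i\sim i$. It suffices to show that, for every $\ep>0$, the event $\{|\Gamma_i/g_i-1|\leq2\ep\text{ for all }i\}$ has positive probability. This event contains
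\[
\{|\Gamma_i/g_i-1|\leq\ep,\ i\leq N\}\cap\{|\Gamma_i-\Gamma_N-g_i+g_N|\leq\ep g_i,\ i>N\}.
\]
These two events are independent. The first has positive probability, and so does the second for large $N$, by the strong law of large numbers.

The number $B=\sup_{t>0}t^{-\alpha}\sum_i\pi_0(tq_i)$ is finite. Replace each $\bq$ by a draw $\bP$ from $PD(\alpha,0)$ conditioned on $U(\bq,\eta)$, with $\eta=1/(1+B)$. Since $\sum_{k\geq l}\pi_k(y)=\int_0^yz^{l-1}e^{-z}dz/(l-1)!$, this changes $\Psi_l(t)$ by a factor between $e^{-l\eta}$ and $e^{l\eta}$, hence by at most $e^lt^\alpha$. So $\Phi_l(n)/a_n$ changes by $o(1)$, uniformly in $\bq$. The likelihood of a fixed initial sample changes by a factor bounded away from zero and infinity, again uniformly. Neither change affects an LDP.
\end{proof}

\begin{thm}\label{range}
\begin{itemize}
\item[(i)] Suppose that, at every supercritical scale, $K_n$ satisfies the MDP with rate $I$ and $M_{l,n}$ satisfies the MDP with one and the same rate $J$. Then $J=I(\cdot/c)$ for some $c\in[c_l,C_l]$.
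\item[(ii)] For every $\rho\in(0,1]$ there is a prior, equivalent to $PD(\alpha,\theta)$, with the following property. At every supercritical scale, $K_n$ satisfies the MDP with rate $I$, and each $M_{l,n}$ satisfies the MDP with rate $I(\cdot/\max\{c_l,\rho C_l\})$.
\end{itemize}
In particular, every $c\in[c_l,C_l]$ occurs in (i).
\end{thm}

\begin{proof}
(i) The scales $u\ln n$, $u>0$, are supercritical and slowly varying. The MDP with rate $J$ at the scale $\ln n$ gives the MDP with rate $u^{-1/(1-\alpha)}J(u\,\cdot)$ at the scale $u\ln n$. By uniqueness of rate functions, $J(u)=u^{1/(1-\alpha)}J(1)$ for $u>0$. Theorem \ref{bounds} gives $I(1/C_l)\leq J(1)\leq I(1/c_l)$, and $J(0)=0$ by lower semicontinuity.

(ii) For integers $b,k\geq1$ put $N=\lfloor\rho bk^\alpha/\kappa\rfloor$, and call $(b,k)$ admissible if $N/k<1/2$. To an admissible pair attach the population made of
\begin{itemize}
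\item $N$ types with proportion $1/k$;
\item one type with proportion $1/2-N/k$;
\item a fixed sequence of proportions, proportional to $i^{-1/\alpha}$, with sum $1/2$.
\end{itemize}
Give it a probability proportional to $k^{-2}e^{-I(b)}$. Uniformly in $(b,k)$,
\[
\Phi_l(n)=N\pi_l(n/k)+O(n^\alpha),\qquad l\geq0 .
\]
The maximum of $\pi_l(y)/y^\alpha$ is $\kappa C_l$. It is attained at $y_0$ if $l=0$, and at $y_l=l-\alpha$ otherwise. Hence $\Phi_l(n)\leq\rho C_lbn^\alpha+O(n^\alpha)$. Summing the weights over $b\geq x\beta_n-O(1)$ gives
\[
\limsup_{n\to\infty}\frac1{\ga_n}\ln\PP(\Phi_l(n)\geq\rho C_lxa_n)\leq-I(x).
\]
Conversely, take $b=\lceil x\beta_n\rceil$ and $k=\lceil n/y_l\rceil$. This pair is admissible for large $n$ because $a_n=o(n)$, and it gives $\Phi_l(n)/a_n\to\rho C_lx$. Its probability is $\exp\{-\ga_n(I(x)+o(1))\}$, because $\ln n=o(\ga_n)$. So $\Phi_l(n)$ satisfies the MDP with rate $I(\cdot/(\rho C_l))$ for each $l\geq0$.

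Apply Lemmas \ref{smooth} and \ref{equiv}, and average the resulting prior with $PD(\alpha,0)$. The rate function of the mixture is the minimum of the two rate functions, and Proposition \ref{sub} completes the proof.
\end{proof}

Thus, among the priors in (i), the Ewens-Pitman model makes a large value of $M_{l,n}$ as unlikely as possible on the exponential scale. This extremality passes from a frequency to all smaller ones.

\begin{thm}\label{down}
Suppose that, at some scale, $K_n$ and $M_{l,n}$ satisfy the MDP with rates $I$ and $I(\cdot/c_l)$. Then, at that scale, $M_{k,n}$ satisfies the MDP with rate $I(\cdot/c_k)$ for $1\leq k<l$.
\end{thm}

\begin{proof}
By parts (i) and (iii) of Lemma \ref{tools}, every $g$ as in (iii) satisfies
\begin{equation}\label{gbound}
\limsup_{n\to\infty}\frac1{\ga_n}\ln\PP\Big(\sum_ig(nP_i)\geq\bar gxa_n\Big)\leq-I(x),\qquad x>0.
\end{equation}
The choice $g=\pi_k$ is allowed, since $y^{k-l}e^{-y}$ is the Laplace transform of a nonnegative function. It gives the upper bound for $\Phi_k(n)$.

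For the lower bound, condition on $E_n=\{\Phi_0(n)\geq xa_n\}$, which has probability $\exp\{-\ga_n(I(x)+o(1))\}$. Let $0<u<1$ and $x'>x$. The function $g(y)=e^{-uy}-e^{-y}=y\int_u^1e^{-sy}ds$ is also allowed, and $\bar g=1-u^\alpha$. By \eqref{gbound} and Lemma \ref{tools}(i), with conditional probability tending to one,
\[
\Phi_0(un)\leq x'u^\alpha a_n,\qquad\Phi_0(n)-\Phi_0(un)\leq x'(1-u^\alpha)a_n .
\]
On $E_n$ the two left sides add up to at least $xa_n$. It follows that $f_n(u)=\Phi_0(un)/a_n$ converges to $xu^\alpha$ in conditional probability, for each $u\in(0,1]$.

The function $f_n$ is analytic on $\operatorname{Re}u>0$, where $|f_n(u)|\leq4\max(1,|u|)f_n(1)$. By Montel's theorem and the identity theorem, its derivatives at $u=1$ converge in conditional probability to those of $xu^\alpha$. Therefore
\[
\frac{\Phi_k(n)}{a_n}=\frac{(-1)^{k-1}}{k!}f_n^{(k)}(1)\longrightarrow c_kx
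\]
in conditional probability. This proves the lower bound at $c_kx$, and Lemma \ref{equiv} concludes.
\end{proof}

The conclusion does not extend to larger frequencies. Up to a constant, $C_l/c_l$ equals $z^ze^{-z}/\Gamma(z)$ at $z=l-\alpha$, and this increases strictly because $\Gamma'(z)/\Gamma(z)<\ln z$. So the prior of Theorem \ref{range}(ii) with $\rho=c_l/C_l$ has, at supercritical scales, the Ewens-Pitman rate for the frequencies $1,\ldots,l$ and for no other.

\section{Moderate deviations for $K_m^{(n)}$ and $M_{l,m}^{(n)}$ under a general prior}

Fix an initial sample of size $n$ with $j$ types and frequencies $n_1\geq\cdots\geq n_j$. Its likelihood is
\begin{equation}\label{lik}
L=\sum_{i_1,\ldots,i_j\text{ distinct}}P_{i_1}^{n_1}\cdots P_{i_j}^{n_j}\leq1 .
\end{equation}
We always assume that $\E L>0$. The posterior has density $L/\E L$ with respect to the prior, and we write $\PP^*$ for probabilities computed under it. The conditional laws of $K_m^{(n)}$ and $M_{l,m}^{(n)}$ are the laws of $K_m$ and $M_{l,m}$ under $\PP^*$. Counting only the types absent from the initial sample changes these statistics by at most $j$, so the results below cover that version too.

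Since $P_j^n\leq L\leq1$, for every event $E$ and every $\delta>0$,
\begin{equation}\label{compare}
\PP^*(E)\leq\PP(E)/\E L,\qquad\PP(E\cap\{P_j\geq\delta\})\leq\delta^{-n}\,\PP^*(E).
\end{equation}
The difficulty is that prior deviations could be carried by populations with an extremely small $P_j$, which the posterior hardly sees. We exclude this by observing that such a population would deviate again in a much larger sample, of size about $1/P_j$. The argument does not use the form of the normalization, so in the next theorem $a_m$ and $\ga_m$ are general sequences.

\begin{thm}\label{transfer}
Let the prior be arbitrary. Let $a_m\to\infty$ with $a_m/m$ eventually nonincreasing, and let $\ga_m=O(a_m)$ and $\ga_m/\ln m\to\infty$. Suppose that, under $\PP$ or under $\PP^*$, the probability of $\{K_m\geq\ep a_m\}$ is $O(m^{-R})$ for all $\ep,R>0$. Then, for each $l\geq0$, $M_{l,m}/a_m$ satisfies an LDP with speed $\ga_m$ under $\PP$ if and only if it does under $\PP^*$, and the rate functions coincide.
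\end{thm}

\begin{proof}
By \eqref{compare}, the decay assumption holds under $\PP^*$ in either case. Put $Q=\sum_{i\geq j}P_i$, and for integers $s$ let
\[
E_s=\Big\{\frac1{2s}<P_j\leq\frac1s,\ Q\geq\frac{\ep a_s}{s}\Big\}.
\]
On $E_s$ we have $\Phi_0(s)\geq sQ/2\geq\ep a_s/2$. By \eqref{half} and \eqref{compare}, for large $s$,
\[
\PP(E_s)\leq2(2s)^n\,\PP^*(K_s\geq\ep a_s/4),
\]
which is $O(s^{-R})$ for every $R$. Now let $s\geq m$, with $m$ large. Since $a_m/m$ is nonincreasing and $Q>0$ forces $P_j>0$,
\begin{equation}\label{dyadic}
\PP\Big(P_j\leq\frac1s,\ Q\geq\frac{\ep a_m}{m}\Big)\leq\sum_{k\geq0}\PP(E_{2^ks})=O(s^{-R}).
\end{equation}

Given $\bP$, the variable $K_m-j$ is at most a Binomial$(m,Q)$ variable. Fix $x>0$ and $\ep<x/(2e)$. On $\{Q<\ep a_m/m\}$, Chernoff's bound gives, for large $m$,
\[
\PP(K_m\geq xa_m\mid\bP)\leq(2e\ep/x)^{xa_m/2}.
\]
Combine this with \eqref{compare} and \eqref{dyadic}, and recall that $M_{l,m}\leq K_m$. For every Borel set $B\subset[x,\infty)$,
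\begin{equation}\label{key}
\PP(M_{l,m}/a_m\in B)\leq s^n\,\PP^*(M_{l,m}/a_m\in B)+O(s^{-R})+(2e\ep/x)^{xa_m/2}.
\end{equation}

Take $s=\lceil e^{\eta\ga_m}\rceil$, which exceeds $m$ for large $m$. Let $m\to\infty$, then $R\to\infty$, then $\ep\to0$ and $\eta\to0$. Together with the first inequality in \eqref{compare}, this shows that
\[
\ga_m^{-1}\ln\PP(M_{l,m}/a_m\in B)\quad\text{and}\quad\ga_m^{-1}\ln\PP^*(M_{l,m}/a_m\in B)
\]
have the same upper limit and the same lower limit.

Taking $s=m$ in \eqref{key} shows that $M_{l,m}/a_m\to0$ in probability under $\PP$, as it does under $\PP^*$. Hence any rate function vanishes at zero, and the LDP bounds for open or closed sets containing zero hold under both laws. All the other bounds involve only sets bounded away from zero.
\end{proof}

At a supercritical scale, the MDP for $K_m$ with rate $I$ implies the decay assumption. So the posterior MDPs of \cite{FFG} follow from the prior ones, and they extend to all the priors of Proposition \ref{sub}. With $a_m=\ga_m=m$, the theorem also accounts for the agreement of prior and posterior large deviations found in \cite{FF14,FF15}.

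At a critical scale, powers of $m$ are no longer negligible, and we need the exact exponent. Set
\[
D=\sum_{h=2}^j(n_h-\alpha).
\]

\begin{thm}\label{critical}
Let the prior be arbitrary, and take a scale with $(\ln m)/\ga_m\to\tau\in(0,\infty)$. Suppose that, under $\PP$, $K_m$ satisfies the MDP with rate $I$ and $M_{l,m}$ satisfies the MDP with rate $J$, for some $l\geq0$. Then, under $\PP^*$, $M_{l,m}/a_m$ satisfies the large deviation upper bound with rate $J$ and the lower bound with rate $J+\tau D$. In particular, a posterior rate function $J^*$, if it exists, satisfies
\[
J\leq J^*\leq J+\tau D .
\]
\end{thm}

\begin{proof}
The upper bound follows from \eqref{compare}. So does the exponential tightness of $K_m/a_m$ under $\PP^*$, and thus Lemma \ref{equiv} applies under both laws. The lower bound at zero holds because $K_m/a_m\to0$ in probability.

Fix $x>0$ with $J(x)<\infty$, and let $0<\ep<x/4$ and $0<\eta<1$. Consider the event
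\[
G_m=\big\{|\Phi_l(m)/a_m-x|<\ep,\ \ W_m(T)\leq xa_m/4,\ \ P_1\geq m^{-\eta}\big\}.
\]
By Lemma \ref{tools}(ii), we can choose $T$ so that the second condition fails with probability at most $e^{-(J(x)+1)\ga_m}$. If the third condition fails, then $\Phi_0(s)\geq s/2$ for $s=\lfloor m^\eta\rfloor$. As $s/a_s\to\infty$ and $\ga_s\sim\eta\ga_m$, this has probability $O(e^{-R\ga_m})$ for every $R$. Therefore
\[
\liminf_{m\to\infty}\ga_m^{-1}\ln\PP(G_m)\geq-J(x).
\]

Since $\pi_l\leq\pi_0\leq1$, on $G_m$ at least $xa_m/2$ types have $mP_i\in[1/T,T]$. In \eqref{lik}, take $i_1=1$ and choose $i_2,\ldots,i_j$ among these types. As $a_m/m^\alpha\to\infty$, for large $m$ we get
\[
L\geq m^{-\eta n_1}\prod_{h=2}^j\frac{xa_m/2-j}{(Tm)^{n_h}}\geq m^{-\eta n_1-D}\qquad\text{on }G_m.
\]
Hence $\PP^*(G_m)\geq m^{-\eta n_1-D}\,\PP(G_m)$. Let $\eta\to0$ and apply Lemma \ref{equiv}.
\end{proof}

The proof suggests what the worst case looks like. A deviating population should have one dominant type, and no other type with proportion much larger than $1/m$. We now show that this can be arranged for all $m$ at once, without altering any prior MDP. We use the convention $0\cdot\infty=0$.

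\begin{thm}\label{sharp}
For every $v\in[0,1]$ there is a prior, absolutely continuous with respect to $PD(\alpha,\theta)$, with the following properties for all $l\geq0$.
\begin{itemize}
\item[(i)] At every scale, $M_{l,m}$ satisfies the MDP with rate $I(\cdot/c_l)$ under $\PP$.
\item[(ii)] For every initial sample, and at every scale with $(\ln m)/\ga_m\to\tau\in[0,\infty]$, $M_{l,m}$ satisfies the MDP under $\PP^*$ with rate
\[
J^*(x)=\begin{cases}I(x/c_l)+v\tau D&\text{if }x>0,\\ 0&\text{if }x=0.\end{cases}
\]
\end{itemize}
\end{thm}

\begin{proof}
For an integer $b\geq1$ let
\[
\mathcal L_b=\Big\{\Big(\frac{b}{\Gamma(1-\alpha)\,i}\Big)^{1/\alpha}:i\geq1\Big\}.
\]
Then $\mathcal L_1\subset\mathcal L_b$. The number of points of $\mathcal L_b$ in an interval $Y$ bounded away from zero differs from $b\nu(Y)$ by at most one. Let $f\geq0$ be increasing or unimodal, with $f(0+)=0$. Integrating over the level sets of $f$ gives, for any bounded interval $Y\subset(0,\infty)$,
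\begin{equation}\label{ladder}
\Big|\sum_{y\in\mathcal L_b\cap Y}f(y)-b\int_Yf\,d\nu\Big|\leq\sup_Yf .
\end{equation}
Taking $f(y)=y$, we can fix $\ep_0\in(0,1)$ such that, for every $b$, the points of $\mathcal L_b$ not exceeding $\delta_b=\ep_0b^{-1/(1-\alpha)}$ have sum at most $1/2$.

\emph{The prior.} For integers $b\geq2$ and $0\leq k\leq k_b=\lceil b^{2/(1-\alpha)}\rceil$, put
\[
\delta=\delta_be^{-k},\qquad\delta'=\delta_be^{-vk},\qquad
Y=\begin{cases}(\delta/b,\delta]&\text{if }k<k_b,\\ (0,\delta]&\text{if }k=k_b.\end{cases}
\]
The population indexed by $(b,k)$ has as proportions the points of
\[
(\mathcal L_b\cap Y)\cup(\mathcal L_1\cap(0,\delta']),
\]
together with one dominant type that takes the remaining mass, which is at least $1/2$. Give it a probability proportional to $e^{-I(b)}$. These weights are summable, and Lemma \ref{smooth} applies. By that lemma and Lemma \ref{equiv}, it suffices to prove the stated MDPs for $\Phi_l(m)$ under this discrete prior.

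\emph{Two estimates.} By \eqref{nu} and \eqref{ladder}, uniformly in $(b,k)$,
\begin{equation}\label{phi}
\Phi_l(m)=bm^\alpha\int_{mY}\pi_l\,d\nu+O(m^\alpha).
\end{equation}
Below, $A$ denotes constants that depend only on $\alpha$, $v$ and the initial sample. By \eqref{ladder}, the $r$th powers of the nondominant proportions sum to at most $Ab(\delta')^{r-\alpha}$, for $1\leq r\leq n$. At most one index in \eqref{lik} is the dominant type, and $n_1$ is the largest frequency. Hence $L\leq Ab^j(\delta')^D$.

In the other direction, take $i_1$ dominant and choose the other indices in $\mathcal L_1\cap(\delta'/2,\delta']$. For large $b$ this set has at least $j+(\delta')^{-\alpha}/A$ points, so $L\geq(\delta')^D/A$. Since $\ln\delta_b=O(\ln b)$, we obtain
\begin{equation}\label{weight}
b^{-A}e^{-I(b)-vkD}\leq\PP^*\{(b,k)\}\leq b^Ae^{-I(b)-vkD},
\end{equation}
the upper bound for all $b$ and the lower bound for large $b$.

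\emph{The lower bound.} Fix $x>0$ and take $b=\lceil x\beta_m\rceil$. Then $m\delta_b\to\infty$, because $\ga_m=o(m)$. Let $k$ be the least nonnegative integer with $m\delta_be^{-k}\leq\sqrt b$, or $k=k_b$ if that is smaller. The right endpoint of $mY$ is at least $\min(m\delta_b,\sqrt b/e)$, and its left endpoint is at most $1/\sqrt b$. By \eqref{phi}, $\Phi_l(m)/a_m\to c_lx$ for this pair. As $k\leq1+\ln m$, \eqref{weight} shows that its posterior probability is at least
\[
\exp\{-\ga_m(I(x)+o(1))-vD\ln m\}.
\]

\emph{The upper bound.} Let $0<x'<x$ and suppose that $\Phi_l(m)\geq c_lxa_m$. For large $m$, \eqref{phi} gives
\[
b\int_{mY}\pi_l\,d\nu\geq c_lx'\beta_m\geq1 ,
\]
and so $b\geq x'\beta_m$. If $k<k_b$, the integral is at most $\nu(m\delta/b,\infty)\leq(b/(m\delta))^\alpha$. Then $m\delta\leq b^{1+1/\alpha}$, which gives $k\geq\ln m-A\ln b$. If $k=k_b$, then $k\geq(x')^{2/(1-\alpha)}\ga_m^2$. Summing \eqref{weight} over these pairs,
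\begin{equation}\label{upper}
\PP^*(\Phi_l(m)\geq c_lxa_m)\leq e^{-vD\min\{\ln m,\ (x')^{2/(1-\alpha)}\ga_m^2\}}\sum_{b\geq x'\beta_m}b^Ae^{-I(b)} .
\end{equation}
The sum is $\exp\{-\ga_m(I(x')+o(1))\}$, and the minimum, divided by $\ga_m$, tends to $\tau$. Letting $x'\uparrow x$ proves (ii).

Part (i) is the case $n=1$, in which $L=1$ and $D=0$. There the behaviour of $(\ln m)/\ga_m$ plays no role.
\end{proof}

The choices $v=0$ and $v=1$ show that both bounds of Theorem \ref{critical} are attained at every $x>0$, for all initial samples simultaneously. We can now state the threshold.

\begin{cor}
Fix a scale and an initial sample with $j\geq2$ types. The following are equivalent.
\begin{itemize}
\item[(a)] For every prior with $\E L>0$ under which $K_m$ satisfies the MDP with rate $I$, the conditional law of $K_m^{(n)}$ satisfies the same MDP.
\item[(b)] $\beta_m/(\ln m)^{1-\alpha}\to\infty$.
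\end{itemize}
\end{cor}

\begin{proof}
Theorem \ref{transfer} shows that (b) implies (a). If (b) fails, then $(\ln m)/\ga_m\geq\tau_0>0$ along a subsequence. Take the prior of Theorem \ref{sharp} with $v=1$. The estimate \eqref{upper} holds at every scale. With Lemma \ref{equiv} and the uniform bounds in the proof of Lemma \ref{smooth}, it gives
\[
\liminf_{m\to\infty}\ga_m^{-1}\ln\PP^*(K_m\geq a_m)\leq-I(1)-\tau_0D .
\]
Since $D>0$, this contradicts (a).
\end{proof}

The separation of prior and posterior MDPs anticipated in \cite{FFG} therefore does occur, exactly at the scale indicated there, although not for Ewens-Pitman partitions. The priors that exhibit it were built for the purpose, and we do not know whether any prior in statistical use behaves in this way. We have also not determined the best universal bound on the lower limit of $\ga_n^{-1}\ln\PP(M_{l,n}\geq xa_n)$ when $M_{l,n}$ satisfies no MDP, since Theorem \ref{bounds} concerns the upper limit.

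\end{document}
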